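\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The capacity cost of stability in multi-period childcare allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study childcare allocation over $T$ periods when each school keeps one priority order and families have complementarities across periods. Stable matchings may fail to exist. We ask how far capacities must be adjusted, per school and period and in the worst case, to restore them. For every preference domain that is defined by attendance patterns and admits one-period and full-horizon stays, the answer equals a combinatorial discrepancy of the domain, up to absolute multiplicative and additive constants. When each child has her own exit date and her parents rank schools and entry dates arbitrarily, the answer is of order $\log T$: an adjustment of $3\log_2(2T)$ seats suffices in markets of any size, and some markets require a constant multiple of $\log T$. Even when every family's dates are fixed, no bound independent of $T$ is possible.
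\end{abstract}
\maketitle

\section{Introduction}

A childcare place is used over many periods, and a family may have little use for one period without the next. Such complementarities can rule out stable matchings. \citet{arm23} show that stability survives in a two-period market in which each family wants either both periods at one school or the second period alone. Their students form one cohort and leave on the same date. When children of different ages share a facility, they leave on different dates, and existence fails even with two periods (Example \ref{ex}).

A local government cannot choose the dates on which families need care, but it can often add or withhold a few seats. This suggests a quantitative version of the search for domains with stable matchings. The \emph{capacity cost} of a preference domain is the least $\Delta$ such that every market with preferences in the domain has a stable matching once each school's capacity in each period is changed by at most $\Delta$. A domain guarantees existence exactly when its cost is zero.

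This paper determines the capacity cost up to absolute constants. We keep the assumption of \citet{arm23} that a school's strict priority order is the same in all periods, and consider domains that restrict only the attendance patterns a family may rank. To each domain we attach a number, its \emph{discrepancy}, whose definition involves neither priorities nor capacities. The cost is at most twice the discrepancy. If the domain admits one-period stays and stays for the whole horizon, the cost is also at least a constant fraction of the discrepancy, minus one (Theorem \ref{thm:main}).

We then evaluate the cost for the domain that describes childcare most directly. Each child leaves on a given date, say on starting kindergarten, and her parents rank pairs of a school and an entry date in any way. With $T$ periods the cost is $\Theta(\log T)$. The order is the same if families also choose their exit dates and may change schools a bounded number of times (Theorem \ref{thm:log}). If each family has fixed dates and ranks only schools, the cost is still unbounded, of order at least $(\log T)^{1/3}$ (Theorem \ref{thm:fix}). The lower bounds have small constants and describe growth in $T$. They are not numerical estimates for short horizons.

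These results contribute in three ways. First, they show that rounding a fractional stable matching is optimal up to constants in each domain covered by Theorem \ref{thm:main}. Second, they show that continuous attendance is a cheap form of complementarity: a family may demand $T$ seats jointly, yet logarithmically many restore stability. Third, they give a general way to prove that no nearby capacities admit a stable matching. The difficulty here is that adjusted capacities may support matchings unrelated to the fractional solution that is hard to round. We build a market whose rejection chains detect any large enrollment imbalance and push against it, however the adjustments are chosen.

\subsection{Related literature}

The model extends that of \citet{arm23}, which draws on the treatment of couples by \citet{kk05}. \citet{kmt14} study daycare with children of different ages. Their priorities depend on past assignments, whereas ours do not.

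The closest work on capacity adjustment begins with \citet{nv18}. They combine the lemma of \citet{s67} with iterative rounding and show that two positions per hospital suffice in markets with couples. \citet{wxb26} reduce this to one. \citet{nnt21} and \citet{c25} extend the method to more complex constraints. The bounds of \citet{c25} are linear in the number of constraints that one assignment enters, which here can be $T$. Combining the method with the recent vector balancing theorem of \citet{gfl26} gives order $\sqrt T$. For allocation by prices, \citet{b11} gives a tight bound on the Euclidean market-clearing error. We know of no earlier domain-by-domain characterization for stable matchings, and of no logarithmic upper or lower bound for continuous stays.

\citet{c26} proves that near-feasible stable matchings with couples are PPAD-hard to find. He encodes signals by students who are displaced from a first choice to a second, in gadgets that tolerate capacity changes. Our wires are of this kind; see also \citet{opr16} for circuits built from approximately clearing markets. We use such circuits to prove nonexistence.

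We also borrow from discrepancy theory. Rounding one binary digit at a time is due to \citet{lsv86}. Our rounding of stays follows \citet{bf81}, \citet{kk82} and \citet{b90}, and is related to the rounding of laminar constraints by \citet{bkknp13}. The logarithmic lower bound uses the three permutations of \citet{nnn12}, whose analysis was simplified by \citet{f18}. In bin packing, those permutations limit a class of rounding algorithms. Here they limit all mechanisms. Theorem \ref{thm:fix} uses the carpool adversary of \citet{a98}, written as a tree; see \citet{bjmss22} on discrepancy along trees.

Section \ref{sec:model} sets out the model, Section \ref{sec:results} states and proves the results, and Section \ref{sec:conc} discusses what remains open.

\section{Model}\label{sec:model}

There are finite sets of students $I$ and schools $S$, and periods $1,\dots,T$ with $T\ge2$. A \emph{session} is a pair $r=(s,t)$ of a school and a period. It has a nonnegative integer capacity $q_r$. A \emph{plan} is a set of sessions containing at most one for each period. We identify a plan with its $0$--$1$ incidence vector. A \emph{stay} is a nonempty plan consisting of consecutive periods at one school.

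Each student $i$ has a strict preference $\succ_i$ over plans, and a plan is \emph{acceptable} if she prefers it to $\emptyset$. Each school $s$ has a strict priority order $\pi_s$ over $I$, used in all its sessions. A \emph{problem} is a tuple $(I,S,\succ,\pi,q)$.

A \emph{matching} $\mu$ gives each student a plan. It is \emph{feasible} if at most $q_r$ students attend each session $r$. A session $r=(s,t)$ is \emph{open} to $i$ if fewer than $q_r$ of the students attending it have higher priority than $i$ at $s$. Otherwise it is \emph{closed} to her. A feasible matching is \emph{stable} if no student $i$ prefers to $\mu(i)$ a plan, possibly empty, all of whose sessions are open to her.\footnote{Being open is the condition $i\in Ch_s^t(\mu^t(s)\cup\{i\})$ of \citet{arm23}. A blocking student compares whole plans. Students who are unacceptable to a school are handled by deleting the corresponding plans from their lists.}

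We use three immediate facts about a stable matching. Each student holds her best plan among those whose sessions are all open to her. A session that is open to a student is open to everyone with higher priority. A session that is closed to someone is full.

\begin{definition}
A matching is \emph{$\Delta$-stable} if it is stable for some nonnegative integer capacities $\hat q$ with $|\hat q_r-q_r|\le\Delta$ for every session $r$.
\end{definition}

Two plans have the same \emph{pattern} if one is obtained from the other by a one-to-one renaming of schools. For example, the pattern of a stay is given by its entry and exit dates.

\begin{definition}
A \emph{domain} $\D$ is specified by a collection of sets of patterns, called \emph{menus}. A preference belongs to $\D$ if the patterns of its acceptable plans all lie in one menu. The domain is \emph{rich} if the pattern of each one-period stay, and that of a stay from $1$ to $T$, each lie in some menu.
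\end{definition}

\begin{definition}
The \emph{capacity cost} $c(\D)$ is the least integer $\Delta\ge0$ such that every problem with preferences in $\D$, with any number of students and schools, has a $\Delta$-stable matching.
\end{definition}

If seats can only be added, one may apply the definition to the capacities $q_r+c(\D)$. The worst-case number of added seats per session therefore lies between $c(\D)$ and $2c(\D)$.

We pay particular attention to three rich domains.
\begin{itemize}
\item In $\D^{\mathrm{fix}}$, a student's acceptable plans are stays with the same entry and exit dates.
\item In $\D^{\mathrm{entry}}$, they are stays with the same exit date.
\item In $\D^{k}$, each acceptable plan is a union of at most $k$ stays.
\end{itemize}
Dates may differ across students, and $\D^{\mathrm{fix}}\subseteq\D^{\mathrm{entry}}\subseteq\D^1\subseteq\D^k$. The priority-only and willingness-to-remain students of \citet{arm23} correspond to the preferences in $\D^{\mathrm{fix}}$ with $T=2$ and exit date $2$. One student who leaves earlier can destroy stability.

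\begin{example}\label{ex}
Let $T=2$ and let every capacity be one. Student $i_1$ needs period $1$, student $i_3$ needs period $2$, and students $i_2,i_4$ need both. Their rankings of acceptable schools and the priorities are
\[
i_1:s_3,s_1;\qquad i_2:s_1;\qquad i_3:s_1,s_2;\qquad i_4:s_2,s_3;
\]
\[
s_1:i_1,i_2,i_3;\qquad s_2:i_3,i_4;\qquad s_3:i_4,i_1.
\]
If $i_1$ attends $s_3$, stability puts $i_2$ at $s_1$, then $i_3$ at $s_2$, and then $i_4$ at $s_3$, which is infeasible. Otherwise $i_1$ attends $s_1$, so $i_2$ is unmatched, $i_3$ attends $s_1$ and $i_4$ attends $s_2$. Then $s_3$ is empty and $i_1$ blocks. Hence no matching is stable.
\end{example}

\section{Results}\label{sec:results}

Consider students who are each split between two plans because one session of the better plan is rationed. A school uses the same priority in all periods, so the sessions at which it rations have a triangular structure. The next definition records this structure.

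\begin{definition}\label{def:ladder}
A \emph{ladder} for $\D$ is a finite sequence $(a_j,b_j,r_j)_{j=1}^N$, over any finite set of schools, such that:
\begin{enumerate}
\item[(i)] $a_j$ and $b_j$ are plans, $r_j\in a_j$, and one menu contains the pattern of $a_j$ and, unless $b_j=\emptyset$, that of $b_j$;
\item[(ii)] if $j<l$ and the sessions $r_j,r_l$ belong to the same school, then $r_j\notin a_l$;
\item[(iii)] no school is used both by some $a_j$ and by some $b_l$.
\end{enumerate}
Its \emph{discrepancy} is
\[
\min_{\eps\in\{-1,1\}^N}\Big\|\sum_{j=1}^N\eps_j(a_j-b_j)\Big\|_\infty .
\]
The discrepancy $\delta(\D)$ of the domain is the supremum of this quantity over all ladders.
\end{definition}

\begin{theorem}\label{thm:main}
For every $T\ge2$ and every rich domain $\D$,
\[
\frac{\delta(\D)}{321}-1\;\le\;c(\D)\;\le\;2\,\delta(\D).
\]
The upper bound holds without richness.
\end{theorem}

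The two inequalities follow from Propositions \ref{pro:upper} and \ref{pro:lower}.

\subsection{Sufficient adjustments}

A \emph{fractional assignment} $x$ gives each student $i$ a probability distribution $x(i,\cdot)$ over her acceptable plans and $\emptyset$. Its \emph{load} is $\lambda(x)=\sum_{i,\sigma}x(i,\sigma)\sigma$. A \emph{rounding} of $x$ is a matching $\mu$ with $x(i,\mu(i))>0$ for all $i$, and its \emph{error} is $\|\lambda(\mu)-\lambda(x)\|_\infty$. Let each school rank the pairs $(i,\sigma)$ by the priority of $i$, using $\succ_i$ for pairs with the same student.

We use the lemma of \citet{s67} in the following form \citep[see][Lemma 2.7]{c25}. Let $A$ be a nonnegative matrix with no zero column and $\beta$ a nonnegative vector. Suppose that each row strictly ranks the columns in which it is positive. Then there is $x\ge0$ with $Ax\le\beta$ such that every column $j$ is \emph{dominated} at some row $h$. This means that $A_{hj}>0$, $(Ax)_h=\beta_h$, and $h$ ranks every column $l$ with $A_{hl}x_l>0$ weakly above $j$.

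The next lemma is the argument of \citet{nv18} in our setting.

\begin{lemma}\label{lem:scarf}
Every problem has a fractional assignment $x$ with $\lambda(x)\le q$ and the following properties.
\begin{enumerate}
\item[(a)] If $\sigma\succ_i\sigma'$ and $x(i,\sigma')>0$, there is a session $r\in\sigma$ with $\lambda_r(x)=q_r$ whose school ranks weakly above $(i,\sigma)$ every pair $(i',\tau)$ with $r\in\tau$ and $x(i',\tau)>0$.
\item[(b)] Every rounding of $x$ with error at most $\Delta$ is $\Delta$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a column for each student and acceptable plan. Take a row with bound $1$ for each student, ranked by her preference, and a row with bound $q_r$ for each session, ranked by its school. Apply Scarf's lemma to the incidence matrix, and put each student's remaining mass on $\emptyset$. In the situation of (a), the column $(i,\sigma)$ is not dominated at the row of $i$, since that row is slack or has a worse column in the support. It is therefore dominated at a session, which gives (a).

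For (b), let $\mu$ be the rounding. Put $\hat q_r=\lambda_r(\mu)$ if $\lambda_r(x)=q_r$, and $\hat q_r=\max\{q_r,\lambda_r(\mu)\}$ otherwise. Then $|\hat q_r-q_r|\le\Delta$ and $\mu$ is feasible for $\hat q$. Suppose $\sigma\succ_i\mu(i)$, and take $r$ from (a) with $\sigma'=\mu(i)$. Exactly $\hat q_r$ students $i'$ attend $r$, and each pair $(i',\mu(i'))$ ranks weakly above $(i,\sigma)$. None of these students is $i$, so all have higher priority than $i$. Thus $r$ is closed to her.
\end{proof}

\begin{proposition}\label{pro:upper}
For every domain, $c(\D)\le2\delta(\D)$.
\end{proposition}

\begin{proof}
Take $x$ from Lemma \ref{lem:scarf}. Let $x'$ be a fractional assignment whose support lies in that of $x$ and whose entries are multiples of $2^{-p}$, with $p\ge1$. Each student has an even number of entries that are odd multiples of $2^{-p}$. Pair them. This gives triples $(i_j,a_j,b_j)$ with $a_j\succ_{i_j}b_j$. Let $r_j\in a_j$ be the session that Lemma \ref{lem:scarf}(a) gives for $(i_j,a_j)$.

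Group the indices by the school of $r_j$, and order each group by that school's ranking of the pairs $(i_j,a_j)$, best first. If $j<l$ are in one group, then $(i_l,a_l)$ is in the support of $x$ and ranks strictly below $(i_j,a_j)$. Hence $r_j\notin a_l$. Moving all the plans $b_j$ to a second copy of the set of schools therefore produces a ladder. It follows that there are signs with
\[
\Big\|\sum_j\eps_ja_j\Big\|_\infty\le\delta(\D)
\quad\text{and}\quad
\Big\|\sum_j\eps_jb_j\Big\|_\infty\le\delta(\D).
\]
Add $\eps_j2^{-p}$ to $x'(i_j,a_j)$ and subtract it from $x'(i_j,b_j)$. The result is a fractional assignment whose entries are multiples of $2^{-(p-1)}$. Its support has not grown, and each load has changed by at most $2\delta(\D)2^{-p}$.

Repeating this step gives a rounding of $x$ whose load is within $2\delta(\D)$ of the load of the initial $x'$. For large $p$, the initial $x'$ can be taken arbitrarily close to $x$. Since there are finitely many roundings, one has error at most $2\delta(\D)$. Lemma \ref{lem:scarf}(b) completes the proof.
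\end{proof}

\subsection{Necessary adjustments}

\begin{proposition}\label{pro:lower}
Let $\D$ be rich, let $(a_j,b_j,r_j)_{j=1}^N$ be a ladder for $\D$, and let $\Delta\ge1$ be an integer. If the discrepancy of the ladder exceeds $321\Delta$, some problem with preferences in $\D$ has no $\Delta$-stable matching. In this problem each student has at most two acceptable plans.
\end{proposition}

Taking $\Delta=c(\D)+1$ gives the lower bound of Theorem \ref{thm:main}.

The problem has one student for each $j$, who receives $a_j$ or $b_j$ and so determines a sign. The other students form a feedback loop. When the signs leave a session far from balance, the loop raises an alarm, and each of the $N$ students is steered toward the plan that the alarms favor on the whole. We show that no alarm can reach its maximum at a $\Delta$-stable matching.

\begin{proof}
We build the problem in steps. All statements about attendance refer to an arbitrary $\Delta$-stable matching of the finished problem and to its adjusted capacities. The letters $e,e'$ denote capacity adjustments, so $|e|,|e'|\le\Delta$. Unspecified priorities are arbitrary. Unspecified capacities exceed the number of students by more than $\Delta$, so those sessions are open to everyone.

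\medskip\noindent\textsc{Step 1: wires, gates and forks.}
A \emph{wire} $w$ has an integer \emph{range} $[\underline w,\overline w]$ containing $0$, and a \emph{span}, which is either one period or all $T$ periods. It consists of $\overline w-\underline w$ students. Each has two acceptable plans: first to attend the wire's \emph{home} school during the span, and second to attend its \emph{destination} school during the span. These preferences lie in $\D$ by richness.

The \emph{value} of the wire, also written $w$, is $\overline w$ minus the number of its members at home. Thus $w-\underline w$ members are away from home. The wire is \emph{outgoing} at its home and \emph{incoming} at its destination. Every school gives top priority to the members of its incoming wires. A wire for which we have no further use gets a new school as its destination.

A \emph{gate} is a new school with incoming wires $w_1,\dots,w_n$, one outgoing wire $y$, and an integer constant $\gamma\ge0$. All these wires have some period $t$ in their spans. The capacity in period $t$ is $\overline y+\gamma-\sum_h\underline w_h$. The $\sum_h(w_h-\underline w_h)$ incoming students who are away from home are served first. So the number of members of $y$ at home is $\overline y+\gamma-\sum_hw_h+e$, truncated to $[0,\overline y-\underline y]$. Equivalently,
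\begin{equation}\label{eq:gate}
y=\sum_hw_h-\gamma-e,\quad\text{truncated to }[\underline y,\overline y].
\end{equation}

A \emph{fork} is a new school with an incoming wire $w$ of span $\{1\}$, an outgoing wire $y$ of full span, and an outgoing wire $z$ of span $\{2\}$. It ranks the members of $y$ above those of $z$. Its capacity is $\overline y-\underline w$ in period $1$ and $\overline y+\overline z$ in period $2$. We require $\overline z\ge\Delta-\underline y$, so that period $2$ is open to every member of $y$. Period $1$ then acts as a gate from $w$ to $y$. The $\overline y-y$ members of $y$ at home leave $\overline z+y+e'$ seats for $z$ in period $2$. If the ranges of $y$ and $z$ are wide enough to avoid truncation, we obtain
\begin{equation}\label{eq:fork}
y=w-e,\qquad z=-y-e'.
\end{equation}

\medskip\noindent\textsc{Step 2: arithmetic.}
Except for the alarms of Step 4, each wire will be created after the ranges of the wires feeding its home have been fixed. We give it a range wide enough to meet the stated requirements and to avoid truncation.

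Put $\eta=8\Delta$. A gate converts a one-period span to the full span, or conversely, with error at most $\eta$. The following operations on wires of full span also have error at most $\eta$ in each output, whatever the ranges.
\begin{itemize}
\item \emph{Adding} several wires and subtracting a nonnegative integer. Use one gate.
\item \emph{Negating} a wire. Convert it to span $\{1\}$, apply a fork, and convert $z$ to full span. By \eqref{eq:gate} and \eqref{eq:fork} the error is at most $4\Delta$.
\item \emph{Copying} a wire into two. Negate twice, and keep the final wire together with the wire $y$ of the first fork. The errors are at most $8\Delta$ and $2\Delta$.
\end{itemize}
Copying and then adding doubles a value with error at most $3\eta$. By induction, multiplication by a power of two $K$ has error at most $3\eta(K-1)$.

\medskip\noindent\textsc{Step 3: the schools of the ladder.}
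Let $R$ be the union of all the plans $a_j$ and $b_j$. For each $j$, a student $i_j$ ranks $a_j$ first and $b_j$ second, and finds no other plan acceptable. The sessions $r_j$ are distinct by (i) and (ii) of Definition \ref{def:ladder}.

For each $r=(s,t)\in R$, school $s$ has an incoming wire $f_r$ and an outgoing wire $o_r$, both of span $\{t\}$. If $r$ is one of the $r_j$, the range of $f_r$ is $[-F,F]$, with $F$ fixed in Step 4. Otherwise $f_r$ is empty and has value $0$. The range of $o_r$ is $[-M,M]$, where $M>2F+N+\Delta$. The capacity of $r$ is $M-\underline f_r$. School $s$ ranks students in four tiers:
\begin{enumerate}
\item[1.] the members of its incoming wires;
\item[2.] the students $i_j$ for whom $r_j$ belongs to another school;
\item[3.] for each $j$ with $r_j$ at $s$, in increasing order of $j$: first $M$ members of $o_{r_j}$, then $i_j$, then the other $M$ members of $o_{r_j}$;
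\item[4.] the members of its other outgoing wires.
\end{enumerate}

Fix $r\in R$. Consider the students who list a plan containing $r$, other than the members of $o_r$ and, if $r=r_j$, student $i_j$. By (ii) and (iii) they all rank above every member of $o_r$. There are at most $2F+N<M-\Delta$ of them, so $r$ is open to them all. Consequently all members of $f_r$ who are away from home attend $r$. Also, $i_j$ receives $a_j$ if $r_j$ is open to her, and $b_j$ otherwise. Put $\eps_j=1$ in the first case and $\eps_j=-1$ in the second.

Write $v_j=a_j-b_j$. The number of students $i_j$ attending $r$ is $m_r+d_r$, where
\[
m_r=\frac12\sum_j\big(a_j(r)+b_j(r)\big),\qquad d_r=\frac12\sum_j\eps_jv_j(r).
\]
The adjusted capacity of $r$ is at most $M+F+\Delta<2M$. So some member of $o_r$ is away from home, and $r$ is full. Counting its students gives
$(f_r-\underline f_r)+(m_r+d_r)+(M-o_r)=M-\underline f_r+e$, that is,
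\begin{equation}\label{eq:read}
o_r=f_r+m_r+d_r-e.
\end{equation}

If $o_{r_j}>0$, fewer than $M$ members of this wire are at home. Then $r_j$ is closed to a member ranked above $i_j$, so $\eps_j=-1$. If $o_{r_j}<0$, a member ranked below $i_j$ attends $r_j$, so $\eps_j=1$. In all cases,
\begin{equation}\label{eq:steer}
\eps_j\,o_{r_j}\le0.
\end{equation}

\medskip\noindent\textsc{Step 4: the feedback loop.}
Put $E=(2N|R|+3)\eta+N+\Delta$, and fix a power of two $K>NE$. For each $r\in R$ take two \emph{alarm} wires $\alpha_r^+,\alpha_r^-$ of full span and range $[0,K]$. Their homes are specified last. Define the numbers
\[
G_j=\sum_{r\in R}v_j(r)\,(\alpha_r^+-\alpha_r^-).
\]

Make $N$ copies of each alarm, negate them where needed, and add. Since $v_j(r)\in\{-1,0,1\}$, this produces wires $g_j$ with $|g_j-G_j|\le(2N|R|+1)\eta$. Copy $g_j$. Convert one copy to the period of $r_j$ and let the result be $f_{r_j}$; we choose $F$, and then $M$, at this point. Negate the other copy to obtain a wire $h_j$. Then $|f_{r_j}-g_j|\le2\eta$ and $|f_{r_j}+h_j|\le4\eta$. As $0\le m_r+d_r\le N$, equation \eqref{eq:read} gives $|o_{r_j}-G_j|\le E$. By \eqref{eq:steer},
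\begin{equation}\label{eq:small}
\sum_j\eps_jG_j\le NE<K.
\end{equation}

For each $r\in R$, convert $o_r$ to full span. In one further gate, subtract $\lfloor m_r\rfloor$ and, if $r=r_j$, add $h_j$. By \eqref{eq:read}, the result differs from $d_r$ by at most $6\eta+\Delta+\frac12\le7\eta$. Multiply it by $K$, copy it, and negate one copy. The two resulting wires differ from $Kd_r$ and $-Kd_r$ by at most
\[
7\eta K+3\eta(K-1)+2\eta=10\eta K-\eta.
\]
Feed them into two gates with constant $\gamma=10\eta K$, whose outgoing wires are $\alpha_r^+$ and $\alpha_r^-$ respectively. This completes the problem.

By \eqref{eq:gate}, $\alpha_r^\pm$ is the truncation to $[0,K]$ of a number between $K(\pm d_r-20\eta)$ and $\pm Kd_r$. Therefore
\begin{equation}\label{eq:alarm}
\alpha_r^\pm=0\ \text{ if }\pm d_r\le0,\qquad
\alpha_r^\pm=K\ \text{ if }\pm d_r\ge20\eta+1.
\end{equation}

\medskip\noindent\textsc{Step 5: the contradiction.}
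Exchanging the order of summation,
\[
\sum_j\eps_jG_j=2\sum_{r\in R}d_r\,(\alpha_r^+-\alpha_r^-).
\]
By \eqref{eq:alarm}, every term on the right is nonnegative. The discrepancy of the ladder is an integer exceeding $321\Delta$, so some session has $2|d_r|\ge320\Delta+2$, that is, $|d_r|\ge20\eta+1$. By \eqref{eq:alarm}, its term is at least $K$. This contradicts \eqref{eq:small}, so no $\Delta$-stable matching exists.
\end{proof}

\begin{remark}
Proposition \ref{pro:lower} holds even if all sessions must have the same capacity. Take $Q\ge\max_rq_r$, give every session capacity $Q$, and add $Q-q_r$ students of top priority who accept only the plan $\{r\}$. After an adjustment $e$, they leave $\max\{0,q_r+e\}$ seats to the original students, which is within $\Delta$ of $q_r$.
\end{remark}

\subsection{Continuous stays}

We now apply these results to families who want uninterrupted care. Let $N=3^h$. For $\nu\in\{0,1,2\}$, order the $N$ words in $\{0,1,2\}^h$ lexicographically, ranking the digits as $\nu,\nu+1,\nu+2$ modulo $3$. These are the three permutations of \citet{nnn12}. The next lemma is a form of their theorem, and we include a short proof.

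\begin{lemma}\label{lem:three}
For any signs on the $N$ words, some initial segment of one of the three orders has a sum of absolute value at least $(h+1)/3$.
\end{lemma}

\begin{proof}
For a word $u$ of length at most $h$, the words beginning with $u$ form a block in each order. Let $\chi(u)$ be the sum of their signs, which is odd. Let $Q(u)$ be the total, over the three orders, of the signs preceding this block. Put
\[
\Psi(u)=\min\{Q(u)+\chi(u),\;Q(u)+2\chi(u)\}.
\]
Reversing all signs if necessary, we may assume that $\Psi\ge1$ at the empty word.

Let $u$ have length less than $h$, and write $\chi_n=\chi(un)$, with $n$ taken modulo $3$. Then $Q(un)=Q(u)+2\chi_{n-1}+\chi_{n+1}$, and hence
\begin{align*}
\Psi(un)&=Q(u)+\chi(u)+\min\{\chi_{n-1},\,\chi_{n-1}+\chi_n\}\\
&=Q(u)+2\chi(u)-\max\{\chi_{n+1},\,\chi_{n+1}+\chi_n\}.
\end{align*}
A cyclic sequence with positive sum has a starting point from which all partial sums are positive: start after the last minimum of the partial sums, the empty sum included. If $\chi(u)>0$, the first line therefore gives a digit $n$ with $\Psi(un)\ge\Psi(u)+1$. If $\chi(u)<0$, apply the same fact to the numbers $-\chi_n$ in reverse order and use the second line.

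Thus some word $u$ of length $h$ has $Q(u)+\chi(u)\ge h+1$. The left side is the total of three sums over initial segments.
\end{proof}

\begin{theorem}\label{thm:log}
For all $T\ge2$ and $k\ge1$,
\[
\frac{\log_3T}{1000}-2\;\le\;c(\D^{\mathrm{entry}})\;\le\;c(\D^k)\;\le\;(4k-1)\log_2(2T).
\]
Moreover, if every acceptable plan is a union of at most $k$ stays of at most $L$ periods each, there is a $\Delta$-stable matching with $\Delta\le(8k-1)\log_2(2L)$, whatever the horizon.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $N=3^h$ be the largest power of $3$ with $2N-1\le T$. Number the words $1,\dots,N$ according to the first order. Let $p_1(j)$ and $p_2(j)$ be the positions of word $j$ in the other two. Take two schools $s,s'$. Let $a_j$ be the stay at $s$ with entry date $j$, and $b_j$ the stay at $s'$ with entry date $p_1(j)$. Both end in period $2N-p_2(j)$. With $r_j=(s,j)$, this is a ladder for $\D^{\mathrm{entry}}$. For $1\le t\le N$,
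\begin{gather*}
(s,t)\in a_j\iff j\le t,\qquad (s',t)\in b_j\iff p_1(j)\le t,\\
(s,2N-t)\in a_j\iff p_2(j)\le t.
\end{gather*}
So every sum over an initial segment appears, up to sign, as a coordinate of $\sum_j\eps_j(a_j-b_j)$. Lemma \ref{lem:three} gives $\delta(\D^{\mathrm{entry}})\ge(h+1)/3\ge\frac13\log_3(T/2)$, and Theorem \ref{thm:main} gives the bound.

\smallskip
\emph{Upper bound.} Take $x$ from Lemma \ref{lem:scarf}. It suffices to round $x$ with error at most $(4k-1)\log_2(2T)$. Give each school two \emph{dummy} sessions, in periods $0$ and $T+1$, which belong to no plan. A plan has a \emph{break} at $(s,t)$ if it contains exactly one of $(s,t-1)$ and $(s,t)$. Each acceptable plan has at most $2k$ breaks.

We maintain a fractional assignment $x'$ and a set of \emph{guarded} real sessions, on which $\lambda(x')$ and $\lambda(x)$ agree. Initially $x'=x$ and every real session is guarded. A session that ceases to be guarded is \emph{linked} to another session of its school. The \emph{size} of a real session is the number of sessions whose chain of links reaches it, itself included.

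Call a pair $(i,\sigma)$ \emph{floating} if $0<x'(i,\sigma)<1$. At a school with $g\ge1$ guarded sessions, these sessions and the two dummies cut time into $g+1$ \emph{gaps} $(t,t']$. A gap is \emph{light} if the floating pairs together have at most $4k-1$ breaks in it. As long as there are floating pairs, take one of the following steps.
\begin{enumerate}
\item[(A)] If some gap is light, stop guarding one of its ends and link it to the other. If one end is a dummy, release the real end. Otherwise release the end of smaller size, breaking ties arbitrarily.
\item[(B)] If no gap is light, change the floating entries along a line, keeping each student's total and each guarded load fixed, until one of them reaches $0$ or $1$.
\end{enumerate}
To see that (B) is possible, let $n>0$ be the number of floating pairs. A student with a floating pair has at least two, so at most $n/2$ students are involved. The floating pairs have at most $2kn$ breaks, and every gap contains at least $4k$. So there are at most $n/2$ gaps and fewer than $n/2$ guarded sessions. The direction of change must thus satisfy fewer than $n$ homogeneous linear equations, and a nonzero direction exists.

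Each step removes a guarded session or a floating pair, so the procedure ends with a rounding $\mu$ of $x$. Put $\xi=\lambda(\mu)-\lambda(x)$. Then $\xi$ vanishes at the dummies and at the sessions that remain guarded.

Suppose $r$ was linked to $r'$. At that moment both loads agreed with those of $x$. At most $4k-1$ floating pairs had a plan containing exactly one of $r,r'$, since such a plan has a break in the gap between them. Afterwards only floating entries change, each by less than one in total. Hence $|\xi_r-\xi_{r'}|\le4k-1$.

The size of $r$ is frozen once it is released. If $r'$ is real, its size becomes at least twice that of $r$. Sizes are at most $T$, so a chain has at most $\log_2T$ links between real sessions and at most one link to a dummy. Every chain ends where $\xi$ vanishes. Therefore $\|\xi\|_\infty\le(4k-1)\log_2(2T)$.

For the last assertion, cut the horizon into consecutive blocks of $L$ periods, the last possibly shorter. In the rounding, treat each block at each school as a separate school. A stay meets at most two blocks, so the argument applies with $2k$ in place of $k$ and $L$ in place of $T$.
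\end{proof}

For fixed $k$, the order $\log L$ is also optimal: when $2\le L\le T$, apply the lower bound to the first $L$ periods. Thus the cost is governed by the length of a child's stay, however many cohorts follow one another.

Finally, we show that the cost remains unbounded when families have no choice of dates.

\begin{theorem}\label{thm:fix}
For all $T\ge2$, $\;c(\D^{\mathrm{fix}})\ge\frac{1}{1000}(\log_2T)^{1/3}-2$.
\end{theorem}

\begin{proof}
Let $B+1=\lfloor(\log_2T)^{1/3}\rfloor$ and $n=(B+1)B^2+1$, so that $2^n\le T$. Take $2B+2$ schools. For each sequence $u$ of at most $n$ signs we define an integer vector $X(u)$ indexed by these schools, starting from $0$ at the empty sequence. If $u$ has length less than $n$, choose distinct schools $s_u,s'_u$, with equal coordinates in $X(u)$ whenever possible, and put
\[
X(u\pm)=X(u)\pm(\mathbf 1_{s_u}-\mathbf 1_{s'_u}).
\]

List the $2^n-1$ sequences of length less than $n$ in dictionary order, each before its extensions, and identify them with the first $2^n-1$ periods. A sequence $u$ and its extensions form an interval $J_u$ that starts at $u$. Let $a_u$ be the stay at $s_u$ during $J_u$. Let $b_u$ be the stay during $J_u$ at the copy of $s'_u$ in a second copy of the set of schools. With $r_u=(s_u,u)$ and the same order, this is a ladder for $\D^{\mathrm{fix}}$.

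Suppose that signs $\eps_u$ give it discrepancy at most $B/2$. Starting from the empty sequence, follow the path $u\mapsto u\eps_u$. For $u$ on this path, consider the coordinates of $\sum_{u'}\eps_{u'}(a_{u'}-b_{u'})$ in period $u$. Only $u$ and its initial segments contribute to them. Adding the coordinates of a school and its copy therefore gives the corresponding coordinate of $X(u\eps_u)$. So $\|X\|_\infty\le B$ along the whole path.

At each step, then, two of the $2B+2$ coordinates of $X$ are equal, and $\|X\|_2^2$ rises by exactly $2$. After $n$ steps it equals $2n>(2B+2)B^2$, a contradiction. Hence $\delta(\D^{\mathrm{fix}})\ge(B+1)/2$, and Theorem \ref{thm:main} gives the bound.
\end{proof}

\begin{remark}
Continuity of attendance is essential to Theorem \ref{thm:log}. Let $H$ be a Hadamard matrix of order $n\in(T/2,T]$ with first row all ones. Let $a_j$ and $b_j$ use the periods $t$ with $H_{tj}=1$, each $a_j$ at its own school and all $b_j$ at one further school. With any $r_j\in a_j$, this is a ladder for the unrestricted domain. If $y=\sum_j\eps_jb_j$, then $H\eps=2y-y_1\mathbf 1$ and $\|H\eps\|_2=n$, so the discrepancy is at least $\sqrt n/3$. Conversely, Theorem 1.1 of the preprint of \citet{gfl26} states that vectors of Euclidean norm at most one have a signed sum of maximum norm below $3\sqrt{2\pi}$. As $\|a_j-b_j\|_2\le\sqrt{2T}$ in every ladder, their result and Theorem \ref{thm:main} show that the unrestricted domain has cost $\Theta(\sqrt T)$.
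\end{remark}

\section{Concluding remarks}\label{sec:conc}

When priorities are constant over time, the worst-case capacity adjustment that stability requires in a rich domain is determined, up to constants, by how evenly its attendance patterns can be split. For continuous stays with a choice of entry date, the adjustment is logarithmic in the number of periods. A clearinghouse can therefore let families rank schools and dates freely, at a cost per session that does not grow with the size of the market. The same model covers other goods that are allocated by priority for consecutive periods, such as student housing or places in holiday programs.

Three questions remain open. For fixed dates, our bounds leave a gap between $(\log T)^{1/3}$ and $\log T$. For plans with $k$ stays, we have not determined the optimal dependence on $k$. Finally, our results concern existence, and we do not claim that the matchings can be selected in a strategy-proof way or computed efficiently. It would be useful to know how much capacity is needed to obtain, in these larger domains, the incentive guarantee that \citet{arm23} give for a single cohort.

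\end{document}
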